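\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\e}{\bm{e}}
\newcommand{\h}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bD}{\bm{\Delta}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bS}{\bm{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\opT}{\mathsf{T}}
\newcommand{\opG}{\mathsf{G}}
\newcommand{\opF}{\mathsf{F}}
\newcommand{\opI}{\mathsf{I}}
\DeclareMathOperator{\fix}{fix}
\DeclareMathOperator{\prox}{prox}
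\DeclareMathOperator{\tr}{tr}

\title{Tracking Time-Varying Averaged Operators\\ with a Residual Linear in the Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Running algorithms track the fixed points of a time-varying operator with one evaluation per sample. If the operators are averaged, their images lie in a ball of radius $X$, and their fixed points drift by at most $\delta$ per sample, then the running Mann-Krasnosel'skii iteration is known to have a mean residual of order $\sqrt{X\delta}$. In this paper, the boundedness requirement is removed and the square root is replaced by a linear dependence. We give a deterministic polynomial-time running algorithm in $\R^n$ whose mean residual over $T$ samples is at most $2.6\sqrt n\,(D/T+\delta)$, where $D$ bounds the initial error. No algorithm can guarantee an error floor below $2\sqrt n\,\delta$, so the floor is optimal within a factor $1.3$ in every dimension. The same order is attained without knowledge of $D$ and $\delta$. For bounded fixed points, we determine the optimal order of every $p$-th moment of the residual, $1\le p\le2$, and show that $m$ evaluations per sample lower the mean-square floor to order $X\delta/m^2$.
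\end{abstract}

\section{Introduction}

This paper asks how small the fixed-point residual can be kept when an averaged operator changes at every sampling instant and can be evaluated only once before it changes again. The question underlies time-varying convex optimization without strong convexity, since gradient, proximal and splitting methods are all fixed-point iterations of averaged operators.

Simonetto~\cite{Simonetto} set up this framework and analyzed the running Mann-Krasnosel'skii (MK) iteration, which applies each operator once. His main theorem bounds the mean squared residual by a transient term plus a multiple of $\delta(4X+\delta)$, where $\delta$ bounds the drift of the fixed points and $X$ bounds the images of the operators. The residual itself is thus of order $\sqrt{X\delta}$, whereas for contractions the error is linear in $\delta$. It is also suggested in~\cite{Simonetto} that some boundedness requirement cannot be avoided. The later extension to inexact evaluations~\cite{DSB} keeps both the square root and the requirement.

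We show that, for the mean residual in finite dimension, both limitations come from the iteration and not from the problem. In particular,
\begin{enumerate}
\item[\emph{i)}] We give a running algorithm whose mean residual is at most $2.6\sqrt n\,(D/T+\delta)$, with no boundedness or contraction assumption (Theorem~\ref{th:main}). A variant needs neither $D$ nor $\delta$ (Theorem~\ref{th:free});
\item[\emph{ii)}] We prove that every algorithm has a worst-case floor of at least $2\sqrt n\,\delta$ (Theorem~\ref{th:lower}). Already in the plane, the MK residual can stay at order $\sqrt{X\delta}$, and it can diverge without boundedness (Proposition~\ref{pr:mk});
\item[\emph{iii)}] For bounded fixed points, one algorithm recovers the mean-square floor of~\cite{Simonetto} up to a constant and is order-optimal for all moments $p\in[1,2]$ (Corollary~\ref{co:bounded}). With $m$ evaluations per sample, its mean-square floor is of order $X\delta/m^2$, which is optimal among deterministic methods if $n\ge 2m$ (Theorem~\ref{th:m}).
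\end{enumerate}

Our main tool is due to Gupta, Guruganesh, Lin, Mirrokni, Paes Leme and Woodruff~\cite{Gupta}. For a cutting-plane game with a \emph{fixed} target, they revoke outdated cuts and bound the cost of the surviving ones by a trace argument. We extend this mechanism from points to trajectories.

The paper is organized as follows. Section~\ref{sec:pre} collects preliminaries. Section~\ref{sec:main} presents the algorithm and the main theorem, which is proved in the appendix. Section~\ref{sec:lower} contains the lower bounds. Sections~\ref{sec:free} and~\ref{sec:m} treat unknown drift and larger evaluation budgets. Section~\ref{sec:lit} discusses earlier work, Section~\ref{sec:opt} applies the results to optimization, and Section~\ref{sec:end} concludes.

\textbf{Notation.} Vectors and matrices are in boldface, operators are in sans serif, and $\|\cdot\|$ is the Euclidean norm. The $i$-th coordinate of $\x$ is $[\x]_i$. For a finite index set $\cA$, we write $\R^{\cA}$ for the real sequences that vanish outside $\cA$.

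\section{Preliminaries}\label{sec:pre}

An operator $\opT:\R^n\to\R^n$ is $\alpha$-averaged, with $\alpha\in(0,1)$, if $\opT=(1-\alpha)\opI+\alpha\opG$ for a nonexpansive $\opG$. In that case $\fix\opT=\fix\opG$. Projections onto nonempty closed convex sets are $1/2$-averaged~\cite{BC}. With $\opF=\opI-\opG$, expanding $\|\opG(\x)-\opG(\y)\|^2\le\|\x-\y\|^2$ gives
\begin{equation}\label{eq:coco}
(\opF(\x)-\opF(\y))^\top(\x-\y)\ge\tfrac12\|\opF(\x)-\opF(\y)\|^2 .
\end{equation}

Throughout, $\opT_k=(1-\alpha_k)\opI+\alpha_k\opG_k$ are averaged operators with $\fix\opT_k\neq\emptyset$. The $\alpha_k$ are known, so evaluating $\opT_k$ is the same as evaluating $\opG_k$. For iterates $\x_k$, the residual and its direction are
\[
\rho_k=\|\x_k-\opG_k(\x_k)\|,\qquad \bu_k=(\x_k-\opG_k(\x_k))/\rho_k\quad(\text{if }\rho_k>0).
\]
By~\eqref{eq:coco}, an evaluation with $\rho_k>0$ confines every $\x_k^*\in\fix\opT_k$ to a halfspace:
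\begin{equation}\label{eq:cut}
\bu_k^\top(\x_k-\x_k^*)\ge\rho_k/2 .
\end{equation}
Our point of comparison is part (a) of the main theorem of~\cite{Simonetto}.

\begin{proposition}[Running MK iteration, \cite{Simonetto}]\label{pr:old}
Let the images of the $\opT_k$ be compact subsets of $\{\|\x\|\le X\}$, and let $\x_k^*\in\fix\opT_k$ satisfy $\|\x_{k+1}^*-\x_k^*\|\le\delta$. Then the iteration $\x_{k+1}=\opT_k(\x_k)$ satisfies
\begin{equation}\label{eq:old}
\frac1T\sum_{k=1}^T\alpha_k(1-\alpha_k)\rho_k^2\le\frac{\|\x_1-\x_1^*\|^2}{T}+\delta(4X+\delta).
\end{equation}
\end{proposition}

By the \emph{floor} of such a bound we mean its limit as $T\to\infty$. In the most favorable case $\alpha_k=1/2$, \eqref{eq:old} gives the floor $2\sqrt{\delta(4X+\delta)}$ for the mean of $\rho_k$.

\section{Problem Formulation and Running Algorithm}\label{sec:main}

A running algorithm starts from a given $\x_1$ and chooses each $\x_k$ before it has access to $\opT_k$. Our standing assumption is the drift condition of~\cite{Simonetto}.

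\begin{assumption}[Bounded drift]\label{as:drift}
There are $\x_k^*\in\fix\opT_k$ and scalars $D>0$, $\delta\ge0$ such that $\|\x_1^*-\x_1\|\le D$ and $\|\x_{k+1}^*-\x_k^*\|\le\delta$ for all $k\ge1$.
\end{assumption}

The next assumption is weaker than boundedness of the images. The main theorem does not use it.

\begin{assumption}[Bounded fixed points]\label{as:bounded}
Assumption~\ref{as:drift} holds with $\x_1=\bm0$, $D=X$ and $0<\delta\le X$, and $\|\x_k^*\|\le X$ for all $k$.
\end{assumption}

The algorithm takes weights $q_1>0$ and $q_2,q_3,\ldots\ge0$; put $s_k=q_1+\dots+q_k$. It keeps a set $\cA$ of past instants and multipliers $\bl\in\R^{\cA}$ that are positive on $\cA$. Each stored instant $i$ carries $\bu_i$ and two scalars $a_i>0$ and $b_i$, which never change. These data define the quadratic function
\begin{equation}\label{eq:Q}
Q(\bl)=\frac12\sum_{i,l}s_{\min\{i,l\}}\lambda_i\lambda_l\,\bu_i^\top\bu_l+\sum_i\Big(b_i\lambda_i+\frac{a_i}{4}(\lambda_i^2-3\lambda_i)\Big).
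\end{equation}
The double sum equals $\sum_jq_j\|\sum_{i\ge j}\lambda_i\bu_i\|^2$. Hence the Hessian $\bH_{\cA}$ of $Q$ on $\R^{\cA}$ is positive definite.

Let $\tilde Q$ be $Q$ plus a linear function. A \emph{descent on $\tilde Q$} is the following procedure. Move $\bl$ along the segment towards the minimizer of $\tilde Q$ over $\R^{\cA}$, and stop when the minimizer is reached or a coordinate in $\cA$ vanishes. Remove the vanished coordinates from $\cA$ permanently. If the minimizer was not reached, repeat. A descent terminates, since every repetition removes an index. It never increases $\tilde Q$, and it ends with $\bl$ positive on the final set $\cA$ and minimizing $\tilde Q$ over $\R^{\cA}$.

The \emph{running algorithm with memory} is:
\begin{enumerate}
\item[1.] Set $\cA=\emptyset$ and $\bl=\bm0$,
\item[2.] \textbf{for} $k\ge1$ \textbf{do}: evaluate $\opG_k(\x_k)$. If $\rho_k=0$, set $\x_{k+1}=\x_k$. Otherwise,
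\begin{enumerate}
\item[(i)] set $t_k=\max\{1,\rho_k/(3s_k)\}$ and $h_i=s_i\bu_i^\top\bu_k$ for $i\in\cA$;
\item[(ii)] perform a descent on $Q(\bl)+t_k\h^\top\bl$;
\item[(iii)] with $\h_{\cA}$ the restriction of $\h$ to the resulting set $\cA$, put
\[
a_k=s_k-\h_{\cA}^\top\bH_{\cA}^{-1}\h_{\cA},\qquad b_k=\bu_k^\top(\x_k-\x_1)-\rho_k/2,
\]
and add $k$ to $\cA$ with $\lambda_k=t_k$;
\item[(iv)] perform a descent on $Q$, and set
\begin{equation}\label{eq:x}
\x_{k+1}=\x_1-\sum_{i\in\cA}s_i\lambda_i\bu_i .
\end{equation}
\end{enumerate}
\end{enumerate}

The appendix shows that $0<a_k\le s_k$. The multipliers can be read as a trajectory $\y_j=\x_1-\sum_is_{\min\{i,j\}}\lambda_i\bu_i$ fitted to the stored halfspaces~\eqref{eq:cut}. The next iterate is its end point, and halfspace $i$ is forgotten once $\y_i$ lies deep enough inside it.

\begin{theorem}[Convergence of the running algorithm with memory]\label{th:main}
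Let $\x_k^*\in\fix\opT_k$ be arbitrary, and put $\x_0^*=\x_1$. For every $T\ge1$,
\begin{enumerate}
\item[(a)] for any weights, with $0/0=0$ and $c/0=\infty$ for $c>0$,
\begin{equation}\label{eq:general}
\frac{\|\x_{T+1}-\x_T^*\|^2}{s_T}+\sum_{k=1}^T\max\Big\{\rho_k,\frac{\rho_k^2}{6s_k}\Big\}\le\sum_{k=1}^T\frac{\|\x_k^*-\x_{k-1}^*\|^2}{q_k}+\frac{27}{16}\,ns_T;
\end{equation}
\item[(b)] if $\|\x_k^*-\x_{k-1}^*\|\le\delta_k$ for $k\le T$, with $\delta_1>0$, and $q_k=4\delta_k/\sqrt{27n}$, then with $P_T=\delta_1+\dots+\delta_T$,
\begin{equation}\label{eq:tuned}
\sum_{k=1}^T\rho_k\le\frac{\sqrt{27n}}2P_T,\qquad\sum_{k=1}^T\rho_k^2\le12P_T^2,\qquad\|\x_{T+1}-\x_T^*\|\le\sqrt2P_T .
\end{equation}
In particular, under Assumption~\ref{as:drift}, the choice $\delta_1=D$ and $\delta_k=\delta$ for $k\ge2$ gives
\begin{equation}\label{eq:headline}
\frac1T\sum_{k=1}^T\|\opG_k(\x_k)-\x_k\|\le2.6\sqrt n\,\Big(\frac DT+\delta\Big).
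\end{equation}
\end{enumerate}
\end{theorem}

The floor in~\eqref{eq:headline} is linear in $\delta$ and does not involve $X$. When Proposition~\ref{pr:old} applies, it is below the floor obtained from~\eqref{eq:old} as soon as $\delta\le2X/n$. The transient is of order $1/T$ instead of $1/\sqrt T$. If the $\delta_k$ are summable, then so are the residuals.

The price is memory. Each index is inserted and removed at most once, so the first $T$ rounds contain at most $3T$ descent segments. If $\bH_{\cA}^{-1}$ is maintained by rank-one updates, a round costs $O(nK+K^2)$ arithmetic operations on average, where $K\le T$ is the largest size of $\cA$. For bounded fixed points, restarts make $K$ independent of $T$.

\begin{corollary}[Bounded fixed points]\label{co:bounded}
Let Assumption~\ref{as:bounded} hold. Restart the algorithm of~\eqref{eq:headline} from the origin every $\lceil X/\delta\rceil$ samples. Then
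\begin{equation}\label{eq:bounded}
\frac1T\sum_{k=1}^T\rho_k\le\sqrt{27n}\,\Big(\frac XT+\delta\Big),\qquad\frac1T\sum_{k=1}^T\rho_k^2\le48X\Big(\frac XT+\delta\Big),
\end{equation}
and for every $p\in[1,2]$,
\begin{equation}\label{eq:Phi}
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\rho_k^p\le48\,\Phi_p,\qquad\Phi_p:=\delta X^{p-1}\min\{n,X/\delta\}^{1-p/2}.
\end{equation}
\end{corollary}

\begin{proof}
There are at most $1+\delta T/X$ runs, and the $\delta_k$ of each run sum to at most $2X$. So~\eqref{eq:bounded} follows from~\eqref{eq:tuned}. H\"older's inequality $\sum\rho_k^p\le(\sum\rho_k)^{2-p}(\sum\rho_k^2)^{p-1}$ bounds the limit in~\eqref{eq:Phi} by $48\,\delta X^{p-1}n^{1-p/2}$. Jensen's inequality bounds it by $(48X\delta)^{p/2}\le48\,\delta X^{p-1}(X/\delta)^{1-p/2}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

The floors above are nearly optimal even among algorithms that know all past operators completely.

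\begin{theorem}[Limits of any running algorithm]\label{th:lower}
Consider any rule that chooses $\x_k$, possibly at random, from $\opT_1,\dots,\opT_{k-1}$.
\begin{enumerate}
\item[(a)] For all $D>0$, $\delta\ge0$ and $T\ge n$, there are $1/2$-averaged operators satisfying Assumption~\ref{as:drift} with
\[
\E\sum_{k=1}^T\rho_k\ge2\sqrt n\,\Big(D+\delta\Big(T-\frac{n+1}2\Big)\Big).
\]
\item[(b)] For all $0<\delta\le X$, $p\in[1,2]$ and $T\ge4X/\delta$, there are $1/2$-averaged operators satisfying Assumption~\ref{as:bounded} and the hypotheses of Proposition~\ref{pr:old} with
\[
\frac1T\,\E\sum_{k=1}^T\rho_k^p\ge\frac13\Big(1-\frac{4X}{\delta T}\Big)\Phi_p .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
It suffices to prove each bound on average over a random instance.

Case \emph{(a)}. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent uniform signs. Coordinate $i$ is probed at the times $i,i+n,i+2n,\dots$. Put $[\x_1^*]_i=[\x_1]_i+\varepsilon_iD/\sqrt n$. From time $k-1$ to time $k$, move each coordinate by $\varepsilon_l\delta/\sqrt n$, where $l$ is its first probing time with $l\ge k$. Let $\opT_k$ be the projection onto $\{\x:[\x]_i=[\x_k^*]_i\}$, where $i$ is the coordinate probed at time $k$. Assumption~\ref{as:drift} holds.

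For this $i$ we have $[\x_k^*]_i=c_k+\varepsilon_kw_k$, where $c_k$ depends only on $\varepsilon_1,\dots,\varepsilon_{k-1}$, and
\[
w_k=(D+(k-1)\delta)/\sqrt n\quad(k\le n),\qquad w_k=\sqrt n\,\delta\quad(k>n).
\]
Thus $\varepsilon_k$ is independent of $(\x_k,c_k)$, and $\E\rho_k=2\,\E|[\x_k]_i-c_k-\varepsilon_kw_k|\ge2w_k$. Summing over $k$ gives the claim.

Case \emph{(b)}. Let $\nu=\min\{n,\lfloor X/\delta\rfloor\}$, $L=\lceil2X/\delta\rceil$ and $\mathcal B=\{\|\x\|\le X\}$. Split time into periods of length $L+\nu\le4X/\delta$. For each period, draw a vector $\bv$ whose first $\nu$ coordinates are independent and uniform in $\{\pm X/\sqrt\nu\}$, the others being zero. During the first $L$ samples, $\opT_k$ is the projection onto $\mathcal B$, and $\x_k^*$ moves to $\bv$ along a segment at speed at most $\delta$. At the $i$-th remaining sample, $\x_k^*=\bv$ and $\opT_k$ is the projection onto $\mathcal B\cap\{\x:[\x]_i=[\bv]_i\}$.

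At that sample $[\bv]_i$ is independent of $\x_k$, so $\E\rho_k^p\ge(2X/\sqrt\nu)^p$. There are at least $\delta T/(4X)-1$ complete periods, and $\nu\ge\frac12\min\{n,X/\delta\}$. This gives the bound with the constant $2^{3p/2-3}\ge1/3$.
\end{proof}

By~(a) and~\eqref{eq:headline}, the optimal floor of the mean residual lies between $2\sqrt n\,\delta$ and $2.6\sqrt n\,\delta$. By~(b) with $p=2$, the order $X\delta$ in~\eqref{eq:old} cannot be improved with one evaluation per sample. For small $\delta$, however, that order is forced only by rare large residuals. The MK iteration can have a residual of order $\sqrt{X\delta}$ at every sample.

\begin{proposition}[Limits of the MK iteration]\label{pr:mk}
Let $n=2$ and $\delta>0$.
\begin{enumerate}
\item[(a)] If $\delta\le X/2$, there are a starting point and operators as in Proposition~\ref{pr:old} for which the MK iteration has $\rho_k=2\sqrt{\delta(X-\delta)}$ for all $k$.
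\item[(b)] Let $\x_{k+1}=\x_k+\gamma_k(\opG_k(\x_k)-\x_k)$, with any deterministic online choice of $\gamma_k\in\R$. There are operators satisfying Assumption~\ref{as:drift} with $D=\delta/2$ for which $\rho_k\ge\delta\sqrt{2k-1}$ for all $k$.
\end{enumerate}
\end{proposition}

\begin{proof}
Case \emph{(a)}. Identify $\R^2$ with $\mathbb C$. Let $d=X/2$, define $\phi\in(0,\pi/2]$ by $d\cos\phi=d-\delta$, and put $\omega=e^{\mathrm i\phi}$ and $\x_k^*=\delta\omega^{k+1}/(1-\omega)$. Then $\x_{k+1}^*-\x_k^*=-\delta\omega^{k+1}$ and $|\x_k^*|=d\sin(\phi/2)\le d$. Let $\opT_k$ project onto the segment from $\x_k^*$ to $\x_k^*+d\omega^{k+1}$, and start at $\x_1=\x_1^*+d\omega$. If $\x_k=\x_k^*+d\omega^k$, then $\x_{k+1}=\x_k^*+(d-\delta)\omega^{k+1}=\x_{k+1}^*+d\omega^{k+1}$. Hence $\rho_k=2d\sin\phi=2\sqrt{\delta(X-\delta)}$ for all $k$.

Case \emph{(b)}. Write $d_k=\|\x_k-\x_k^*\|$ and start with $d_1=\delta/2$. Suppose $d_k\ge k\delta/2$. Let $\opT_k$ project onto a line through $\x_k^*$, chosen so that $\|\opT_k(\x_k)-\x_k^*\|=d_k-\delta/2$. Then $\rho_k^2=4\delta d_k-\delta^2\ge\delta^2(2k-1)$. The step is orthogonal to the line, so $\|\x_{k+1}-\x_k^*\|\ge d_k-\delta/2$. Moving the fixed point by $\delta$ directly away from $\x_{k+1}$ gives $d_{k+1}\ge d_k+\delta/2$.
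\end{proof}

\section{Unknown drift}\label{sec:free}

The MK iteration needs neither $D$ nor $\delta$. The following doubling scheme has the same property.

Stay at $\x_1$ until the first nonzero residual $\rho_k$, and then open an epoch with level $B=\rho_k/2$ at the next sample. An epoch with first sample $t$ and level $B$ runs a fresh copy of the algorithm of Theorem~\ref{th:main}(b) from $\x_1$. It uses the guesses $\delta_t=B$ and $\delta_j=B/j$ for $j>t$; let $\hat P_k=\delta_t+\dots+\delta_k$. After round $k$, test whether
\begin{equation}\label{eq:test}
\sum_{j=t}^k\rho_j\le2.6\sqrt n\,\hat P_k\qquad\text{and}\qquad\|\x_{k+1}-\x_1\|\le3\hat P_k .
\end{equation}
If the test fails, discard $\x_{k+1}$ and open a new epoch with level $B'=\max\{2B,\ \rho_k/2-\|\x_k-\x_1\|\}$.

\begin{theorem}[Parameter-free convergence]\label{th:free}
Under Assumption~\ref{as:drift}, for every $T\ge1$,
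\[
\frac1T\sum_{k=1}^T\rho_k\le60\sqrt n\,\Big(\frac{D(1+\ln T)}T+\delta\Big).
\]
\end{theorem}

\begin{proof}
If $B\ge D+\delta k$, the guesses are valid up to round $k$, and~\eqref{eq:tuned} implies~\eqref{eq:test}. So a failure at round $k$ implies $B<D+\delta k$. Moreover, \eqref{eq:cut} gives $\rho_k/2-\|\x_k-\x_1\|\le\|\x_k^*-\x_1\|\le D+\delta k$. Hence any level created at round $k$ is at most $2(D+\delta k)$. Since levels at least double, those created up to round $T$ sum to at most $4(D+\delta T)$.

Consider an epoch whose rounds within the horizon are $t,\dots,k$. If it fails at round $k$, then $\|\x_k-\x_1\|\le3\hat P_k$, because either $k=t$ or the previous test was passed. Thus $\rho_k\le2B'+6\hat P_k$. The residuals of the epoch therefore sum to at most $(2.6\sqrt n+6)\hat P_k$, plus $2B'$ if it fails. Using $t\ln(k/t)\le k-t$,
\[
\hat P_k\le B+B\ln(k/t)\le B+2D\ln(k/t)+2\delta(k-t).
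\]
These quantities sum over the epochs to at most $D(4+2\ln T)+6\delta T$. The first nonzero residual is twice the first level. Altogether,
\[
\sum_{k=1}^T\rho_k\le8.6\sqrt n\,\big(D(4+2\ln T)+6\delta T\big)+8(D+\delta T),
\]
which implies the claim.
\end{proof}

\section{Several evaluations per sample}\label{sec:m}

Suppose now that an algorithm may evaluate $\opG_k$ at $m$ points, the last of which is its reported point $\hat\x_k$. For $m$ MK steps per sample, the argument of~\cite{Simonetto} gives a mean-square floor of order $X\delta/m$. We use Halpern's iteration instead:
\[
\z_0=\x_k,\qquad\z_{i+1}=\frac{\x_k+(i+1)\opG_k(\z_i)}{i+2},\qquad\hat\x_k=\z_{m-1}.
\]
With $\e_i=\z_i-\opG_k(\z_i)$, we pass $\rho_k:=m\|\e_{m-1}\|$ and $\bu_k:=\e_{m-1}/\|\e_{m-1}\|$ to the algorithm of Section~\ref{sec:main}.

\begin{theorem}[Budget of $m$ evaluations]\label{th:m}\leavevmode
\begin{enumerate}
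\item[(a)] The bounds on $\rho_k$ in Theorem~\ref{th:main}, Corollary~\ref{co:bounded} and Theorem~\ref{th:free} hold for $\rho_k=m\|\hat\x_k-\opG_k(\hat\x_k)\|$. In particular, under Assumption~\ref{as:bounded}, the restarted algorithm satisfies
\begin{equation}\label{eq:m}
\frac1T\sum_{k=1}^T\|\hat\x_k-\opG_k(\hat\x_k)\|^2\le\frac{48X}{m^2}\Big(\frac XT+\delta\Big).
\end{equation}
\item[(b)] Let $n\ge2m$ and $T\ge4X/\delta$. For every deterministic algorithm with $m$ evaluations per sample, there is an instance satisfying Assumption~\ref{as:bounded} on which the left side of~\eqref{eq:m} is at least $\big(1-\frac{4X}{\delta T}\big)X\delta/m^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Case \emph{(a)}. The proofs of those bounds use the operators only through~\eqref{eq:cut}, so it suffices to verify that inequality. We use the standard potential for Halpern's iteration~\cite{Diak,Lieder,PR},
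\[
W_i=\tfrac{i(i+1)}2\|\e_i\|^2+(i+1)\e_i^\top(\z_i-\x_k).
\]
The recursion gives
\[
\z_{i+1}-\z_i=-\frac{\z_{i+1}-\x_k}{i+1}-\e_i=-\frac{\z_i-\x_k+(i+1)\e_i}{i+2}.
\]
Apply~\eqref{eq:coco} to $\z_{i+1}$ and $\z_i$, pairing $\e_{i+1}$ with the first expression and $\e_i$ with the second. Multiplying by $(i+1)(i+2)$ gives $W_{i+1}\le W_i$. Hence $W_{m-1}\le W_0=0$, that is, $\e_{m-1}^\top(\x_k-\hat\x_k)\ge\frac{m-1}2\|\e_{m-1}\|^2$. Adding $\e_{m-1}^\top(\hat\x_k-\x_k^*)\ge\frac12\|\e_{m-1}\|^2$ yields~\eqref{eq:cut}.

Case \emph{(b)}. Use periods of $\lceil2X/\delta\rceil$ identity operators followed by one signed cyclic shift, as in the static lower bound of~\cite{PR}. For orthonormal $\bv_1,\dots,\bv_m$ and $c=2X/\sqrt m$, this operator is
\[
\opG(\y)=\y-(\bv_1^\top\y+\bv_m^\top\y-c)\bv_1-\sum_{l=2}^m(\bv_l^\top\y-\bv_{l-1}^\top\y)\bv_l .
\]
It is an isometry with the fixed point $\frac c2\sum_l\bv_l$, of norm $X$. After the $i$-th query $\y_i$ to $\opG$, choose $\bv_i$ orthogonal to $\y_1,\dots,\y_i$ and $\bv_1,\dots,\bv_{i-1}$, which is possible since $n\ge2m$. Then $\opG(\y_i)$ depends only on $\bv_1,\dots,\bv_i$, so the construction is consistent.

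The $m$ coefficients of $\y_i-\opG(\y_i)$ sum to $2\bv_m^\top\y_i-c=-c$. Hence this residual has norm at least $c/\sqrt m=2X/m$. During the identity samples, consecutive fixed points can be joined by segments at speed at most $\delta$. Each period has length at most $4X/\delta$, and the claim follows.
\end{proof}

\section{Connections with existing work}\label{sec:lit}

Tracking errors that are linear in the drift are known under contraction or strong convexity; see part (b) of the main theorem of~\cite{Simonetto}, and~\cite{MBD,HSG}. We do not revisit that case. For merely averaged operators, the published bounds that we know of are~\eqref{eq:old} and its inexact version~\cite{DSB}.

A stronger baseline can be extracted from convex body chasing~\cite{FL}, although we have not seen it stated for this problem. If $\x_{k+1}$ lies in the halfspace~\eqref{eq:cut}, then $\rho_k\le2\|\x_{k+1}-\x_k\|$. The chasing algorithms of~\cite{AGGT,Sellke} therefore bound $\sum_k\rho_k$ by $O(\min\{n,\sqrt{n\log T}\})$ times the path length of the fixed points. This gives a floor of order $n\delta$. A better general chasing algorithm cannot lower it, since the competitive ratio is $\Omega(n)$~\cite{Chr}. Theorem~\ref{th:main} gains a factor of order $\sqrt n$ over this baseline. The chasing bound keeps one advantage: it adapts to irregular drift that is not known in advance.

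For a fixed target, \eqref{eq:cut} is a form of the cutting-plane game of Gollapudi et al.~\cite{Goll}. Cai et al.~\cite{Cai} obtained a total loss $O(n)$ in that game, and Sakaue~\cite{Sakaue} obtained $O(\sqrt n)$ for the related inverse optimization problem. Gupta et al.~\cite{Gupta} obtained $O(\sqrt n)$ for the game itself, and Zhou~\cite{Zhou} reduced the work per round to $O(n^2)$. In particular, the case $\delta=0$ of~\eqref{eq:headline} follows from~\cite{Gupta} up to the constant.

Lemmas~\ref{le:step} and~\ref{le:surv} below are modeled on the analysis in~\cite{Gupta}. What we add is the formulation over trajectories, through the kernel $s_{\min\{i,l\}}$. A cut is then revoked according to the revised estimate of the fixed point \emph{at the time of that cut}, rather than the current query. The trace argument runs along the Riccati recursion of a Kalman filter for a random walk. The descent procedure is the inner loop of the nonnegative least squares method of Lawson and Hanson~\cite{LH}. Theorem~\ref{th:lower} is a moving version of the hypercube construction in~\cite{FL}.

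\section{Consequences for Time-varying Convex Optimization}\label{sec:opt}

Theorem~\ref{th:main} applies to the operators of the usual splitting methods, with no compact constraint set and no artificial bounding set.

\begin{corollary}
Let $f_k$ and $g_k$ be closed, convex and proper. In each case below, let Assumption~\ref{as:drift} hold for the stated operators, run the algorithm of~\eqref{eq:headline}, and put $\eta_T=\sqrt n\,(D/T+\delta)$.
\begin{enumerate}
\item[(a)] (Gradient) If $\nabla f_k$ is $M$-Lipschitz on $\R^n$ and $\opT_k=\opI-\frac1M\nabla f_k$, then $\frac1T\sum_{k=1}^T\|\nabla f_k(\x_k)\|\le1.3M\eta_T$.
\item[(b)] (Forward-backward) If $\nabla f_k$ is $M$-Lipschitz on $\R^n$, $0<\gamma<2/M$ and $\opT_k=\prox_{\gamma g_k}\circ(\opI-\gamma\nabla f_k)$, then $\frac1T\sum_{k=1}^T\|\opT_k(\x_k)-\x_k\|\le5.2\,\eta_T/(4-\gamma M)$.
\item[(c)] (Douglas-Rachford) If $\gamma>0$ and $\opT_k=\frac12\opI+\frac12(2\prox_{\gamma f_k}-\opI)\circ(2\prox_{\gamma g_k}-\opI)$, then $\frac1T\sum_{k=1}^T\|\opT_k(\x_k)-\x_k\|\le1.3\,\eta_T$.
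\end{enumerate}
\end{corollary}

\begin{proof}
The operators are averaged with $\alpha=1/2$, $2/(4-\gamma M)$ and $1/2$, respectively~\cite{BC,Simonetto}. Use $\|\opT_k(\x_k)-\x_k\|=\alpha\rho_k$ in~\eqref{eq:headline}.
\end{proof}

The operators in the proof of Theorem~\ref{th:lower}(a) are the gradient steps of $f_k(\x)=\frac M2([\x]_i-[\x_k^*]_i)^2$. For smooth convex costs whose minimizers drift at speed $\delta$, the optimal floor of the mean gradient norm is therefore between $M\sqrt n\,\delta$ and $1.3M\sqrt n\,\delta$.

\section{Conclusions}\label{sec:end}

With one evaluation per sample and only a bound on the drift, the optimal floor of the mean fixed-point residual is between $2\sqrt n\,\delta$ and $2.6\sqrt n\,\delta$. We have not determined the exact constant, nor bounded the memory in the unbounded case. We also have not proved the first bound in~\eqref{eq:tuned} for an algorithm that does not know an irregular sequence $\delta_k$ in advance.

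\appendix
\section*{Appendix: Proof of Theorem~\ref{th:main}}
\setcounter{section}{1}\setcounter{theorem}{0}

We first describe $a_k$ variationally. Let $\cA\subseteq\{1,\dots,k-1\}$ consist of instants that were stored at some point. For $\y\in\R^n$ and $\bd\in\R^{\cA}$, define
\begin{align*}
V_k(\y,\bd)&=\sum_{j=1}^kq_j\Big\|\y+\sum_{j\le i<k}d_i\bu_i\Big\|^2+\frac12\sum_{i<k}a_id_i^2\\
&=s_k\|\y\|^2+2\sum_{i<k}d_is_i\bu_i^\top\y+\bd^\top\bH_{\cA}\bd .
\end{align*}
With $h_i=s_i\bu_i^\top\bu_k$, minimizing over $\bd$ gives
\begin{equation}\label{eq:sigma}
\sigma_k(\cA):=s_k-\h_{\cA}^\top\bH_{\cA}^{-1}\h_{\cA}=\min_{\bd\in\R^{\cA}}V_k(\bu_k,\bd).
\end{equation}
Hence $\sigma_k(\cA)$ can only increase when $\cA$ shrinks, and $\sigma_k(\cA)\le s_k$. If the earlier $a_i$ are positive, then $V_k(\bu_k,\bd)>0$ for all $\bd$. By induction, $0<a_k\le s_k$.

The first lemma shows that the residual of each round is paid for by a decrease of $Q$.

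\begin{lemma}[Decrease in one round]\label{le:step}
Round $k$ decreases the current value $Q(\bl)$ by at least $\frac12\max\{\rho_k,\rho_k^2/(6s_k)\}$.
\end{lemma}

\begin{proof}
Assume $\rho_k>0$, since otherwise nothing changes. Put $Q_\tau(\bl)=Q(\bl)+\tau\h^\top\bl$. For a fixed set $\cA$, the minimizer of $Q_\tau$ over $\R^{\cA}$ is affine in $\tau$, with derivative $-\bH_{\cA}^{-1}\h_{\cA}$.

At the start of the round, $\bl$ minimizes $Q_0$ over $\R^{\cA}$. So the first segment of the descent in step~(ii) consists of the minimizers of $Q_\tau$ for increasing $\tau$. When a vanished coordinate is removed, the current point still minimizes the same $Q_\tau$ over the smaller space, and the argument repeats. The descent thus follows a continuous, piecewise affine path $\bl(\tau)$, $0\le\tau\le t_k$. Here $\bl(\tau)$ minimizes $Q_\tau$ over $\R^{\cA(\tau)}$, the sets $\cA(\tau)$ decrease, and $a_k=\sigma_k(\cA(t_k))$.

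Define
\[
\varphi(\tau)=Q_\tau(\bl(\tau))+\tfrac12s_k\tau^2+b_k\tau .
\]
By optimality of $\bl(\tau)$, on each piece $\varphi'(\tau)=\h^\top\bl(\tau)+s_k\tau+b_k$. This expression is continuous on $[0,t_k]$. By~\eqref{eq:x} and the definition of $b_k$,
\[
\varphi'(0)=-\bu_k^\top(\x_k-\x_1)+b_k=-\rho_k/2 .
\]
On each piece, $\varphi''(\tau)=\sigma_k(\cA(\tau))\le a_k$ by~\eqref{eq:sigma}. Hence $\varphi(t_k)\le\varphi(0)-\rho_kt_k/2+a_kt_k^2/2$.

The value of $Q$ before the round is $\varphi(0)$. After step~(iii) it is $\varphi(t_k)+a_k(t_k^2-3t_k)/4$, and step~(iv) does not increase it. Since $t_k\ge1$ and $a_k\le s_k$, the decrease is at least
\[
\frac{\rho_kt_k}2-\frac{3a_k}4(t_k^2-t_k)\ge\frac{\rho_kt_k}2-\frac{3s_k}4(t_k^2-t_k).
\]
If $\rho_k\le3s_k$, the right side equals $\rho_k/2$, which is at least $\rho_k^2/(12s_k)$. Otherwise it equals $\rho_k^2/(12s_k)+\rho_k/4$, which is at least $\rho_k/2$.
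\end{proof}

Removed instants contribute nothing to $Q$. The second lemma controls those that remain.

\begin{lemma}[Surviving instants]\label{le:surv}
The set $\cA$ at the end of round $T$ satisfies $\sum_{k\in\cA}a_k\le\frac32ns_T$.
\end{lemma}

\begin{proof}
The weight $q_{T+1}$ plays no role in the first $T$ rounds, so take it to be zero. For $1\le k\le T+1$, let $\cA_k=\{i\in\cA:i<k\}$, and define the symmetric positive semidefinite $n\times n$ matrix $\bS_k$ by
\[
\y^\top\bS_k\y=\min_{\bd\in\R^{\cA_k}}V_k(\y,\bd).
\]
Then $\bS_1=q_1\bm I$, and $\bS_{k+1}=\bS_k+q_{k+1}\bm I$ for $k\notin\cA$. For $k\in\cA$,
\[
V_{k+1}(\y,\bd)=q_{k+1}\|\y\|^2+V_k(\y+d_k\bu_k,(d_i)_{i<k})+\tfrac12a_kd_k^2 .
\]
Minimizing first over $(d_i)_{i<k}$ and then over $d_k$ gives
\begin{equation}\label{eq:ric}
\bS_{k+1}=\bS_k+q_{k+1}\bm I-\frac{\bS_k\bu_k\bu_k^\top\bS_k}{\pi_k+a_k/2},\qquad\pi_k:=\bu_k^\top\bS_k\bu_k=\sigma_k(\cA_k).
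\end{equation}
Removal is permanent, so every index of $\cA_k$ was present when $a_k$ was computed. By~\eqref{eq:sigma}, $a_k\le\pi_k$. Since $\|\bS_k\bu_k\|\ge\pi_k$, the matrix subtracted in~\eqref{eq:ric} has trace at least
\[
\frac{\pi_k^2}{\pi_k+a_k/2}\ge\frac23\pi_k\ge\frac23a_k .
\]
Summing over $k$ gives $0\le\tr\bS_{T+1}\le ns_T-\frac23\sum_{k\in\cA}a_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Case \emph{(a)}. Put $\bD_j=\x_j^*-\x_{j-1}^*$. We may assume that $\bD_j=\bm0$ whenever $q_j=0$, and we omit those $j$ from the sums below. Let $\cA$ and $\bl$ be taken at the end of round $T$, and put $\bt_j=\sum_{i\ge j}\lambda_i\bu_i$. The initial value of $Q$ is zero, so Lemma~\ref{le:step} gives
\begin{equation}\label{eq:up}
2Q(\bl)\le-\sum_{k=1}^T\max\Big\{\rho_k,\frac{\rho_k^2}{6s_k}\Big\}.
\end{equation}
By~\eqref{eq:cut}, $b_i\ge\bu_i^\top(\x_i^*-\x_1)=\sum_{j\le i}\bu_i^\top\bD_j$. Since $\bl\ge\bm0$, it follows that $\sum_ib_i\lambda_i\ge\sum_j\bt_j^\top\bD_j$. Using $\lambda_i^2-3\lambda_i\ge-9/4$ in~\eqref{eq:Q}, and then Lemma~\ref{le:surv},
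\begin{align}
2Q(\bl)&\ge\sum_{j=1}^T\big(q_j\|\bt_j\|^2+2\bt_j^\top\bD_j\big)-\frac98\sum_{i\in\cA}a_i\nonumber\\
&\ge\sum_{j=1}^T\frac{\|q_j\bt_j+\bD_j\|^2}{q_j}-\sum_{j=1}^T\frac{\|\bD_j\|^2}{q_j}-\frac{27}{16}\,ns_T .\label{eq:down}
\end{align}
By~\eqref{eq:x}, $\sum_j(q_j\bt_j+\bD_j)=\x_T^*-\x_{T+1}$. By the Cauchy-Schwarz inequality, the first sum in~\eqref{eq:down} is therefore at least $\|\x_{T+1}-\x_T^*\|^2/s_T$. Combining~\eqref{eq:up} and~\eqref{eq:down} proves~\eqref{eq:general}.

Case \emph{(b)}. Here $s_T=4P_T/\sqrt{27n}$, and each of the two terms on the right of~\eqref{eq:general} is at most $\sqrt{27n}\,P_T/4$. This gives the first bound in~\eqref{eq:tuned}. Since $s_k\le s_T$, multiplying~\eqref{eq:general} by $6s_T$ and by $s_T$ gives the other two. Finally, \eqref{eq:headline} follows from $P_T\le D+\delta T$ and $\sqrt{27}/2<2.6$.
\end{proof}

\begin{thebibliography}{99}\small
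\bibitem{AGGT} C.J. Argue, A. Gupta, G. Guruganesh, Z. Tang: Chasing convex bodies with linear competitive ratio. SODA (2020).
\bibitem{BC} H.H. Bauschke, P.L. Combettes: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer (2017).
\bibitem{Cai} Y. Cai, A. Gupta, V. Gupta, G. Guruganesh, Y. Jiang, C. Liaw, A. Mehta, R. Paes Leme, G. Velegkas, D. Wang: Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440 (2026).
\bibitem{Chr} N. Christianson: A linear lower bound for convex body chasing in every norm. arXiv:2610.32670 (2026).
\bibitem{DSB} E. Dall'Anese, A. Simonetto, A. Bernstein: On the convergence of the inexact running Krasnosel'skii-Mann method. arXiv:1904.08469 (2019).
\bibitem{Diak} J. Diakonikolas: Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. COLT (2020).
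\bibitem{FL} J. Friedman, N. Linial: On convex body chasing. Discrete Comput. Geom. 9, 293--321 (1993).
\bibitem{Goll} S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, J. Schneider: Contextual recommendations and low-regret cutting-plane algorithms. NeurIPS (2021).
\bibitem{Gupta} A. Gupta, G. Guruganesh, H. Lin, V. Mirrokni, R. Paes Leme, D.P. Woodruff: Optimal and efficient online inverse optimization. arXiv:2610.08735 (2026).
\bibitem{HSG} H. Hadiji, S. Sachs, C. Guzm\'an: Tracking solutions of time-varying variational inequalities. arXiv:2406.14059 (2024).
\bibitem{LH} C.L. Lawson, R.J. Hanson: Solving Least Squares Problems. Prentice-Hall (1974).
\bibitem{Lieder} F. Lieder: On the convergence rate of the Halpern-iteration. Optim. Lett. 15, 405--418 (2021).
\bibitem{MBD} L. Madden, S. Becker, E. Dall'Anese: Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400 (2020).
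\bibitem{PR} J. Park, E.K. Ryu: Exact optimal accelerated complexity for fixed-point iterations. ICML (2022).
\bibitem{Sakaue} S. Sakaue: Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978 (2026).
\bibitem{Sellke} M. Sellke: Chasing convex bodies optimally. SODA (2020). arXiv:1905.11968.
\bibitem{Simonetto} A. Simonetto: Time-varying convex optimization via time-varying averaged operators. arXiv:1704.07338 (2017).
\bibitem{Zhou} Z. Zhou: Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967 (2026).
\end{thebibliography}

\end{document}
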